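# How Robust is Bargained Routing? Tight Bounds for Unequal Demands and for Continuous Scale-Invariant Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish users that share parallel links can bargain over their routing, with the Nash equilibrium as the fallback. Blocq and Orda showed that, when all users face the same convex link latencies, the *Nash Bargaining Scheme (NBS)* is socially optimal if there are two users or if all demands are identical. We determine how far these results can be improved in their model. First, the NBS is optimal on every parallel-link network if and only if at most one user has more than the minimum demand. Second, for $N$ users whose demands are all at least $1-\delta$ times the largest, we compute the exact worst-case *Price of Selfishness*. It is $1+\Theta(N\delta)$ for $N\ge3$, and it is asymptotic to $N\delta/4$ as $N\delta$ grows. Third, the NBS cannot be beaten within a broad class of schemes. Every scheme that depends only on the set of individually rational gains, and is scale-invariant and continuous, has a worst case at least as large, even if it is asymmetric.

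## I. Introduction

### A. Background and Motivation

The users of a network are often organizations that can sign contracts. For them the natural operating point is an agreement, and the Nash equilibrium is what happens if the talks fail. Blocq and Orda [1] formalized this view for routing over parallel links. They took the NBS as the agreement, and called the ratio of its social cost to the optimum the *Price of Selfishness (PoS)*.

For homogeneous costs, they proved that $PoS=1$ with two users, and with any number of users of identical demands. They also gave a three-user example with $PoS>1$, asked for tighter bounds, and suggested studying other schemes, including asymmetric ones.

The two positive results look unrelated, and real demands are rarely identical. This raises three questions. Which demands guarantee an optimal agreement? How much can be lost when demands are nearly identical? Would another scheme lose less?

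### B. Previous Work

The routing game and the uniqueness of its equilibrium are due to Orda, Rom and Shimkin [2]. Its *Price of Anarchy (PoA)* is at most $N$ [3], and its worst case for M/M/1 servers is of order $\sqrt N$ [4]. Since no user accepts more than its equilibrium cost, these bounds also apply to the PoS. Beyond the cases settled in [1], we know of no published bound on the PoS that reflects how similar the demands are. Coalitional solution concepts for the same game are studied in [5].

For general convex utility sets, the welfare lost by the NBS is known as a price of fairness [6], [7]. Those bounds concern total utility rather than total cost, and their extremal sets are not required to come from a routing game. The conflict between scale invariance and utilitarian welfare is classical; see [8] for a recent treatment in the context of the PoA.

We use several earlier ideas. Lemma 2.2(i) adapts the threshold-link lemma of [1], and Lemma 3.1 refines its flow-exchange argument. Lemma 3.2 starts from the first-order condition for the Nash product, as does [6]. One part of our construction is a Pigou network, as in [9].

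### C. Our Contribution

Define the *spread* of the demands as $1-\min_i r^i/\max_i r^i$. For $0<\delta<1$, let

$$
\rho_m(\delta)=\begin{cases} m\delta, & (m+1)\delta\ge2,\\[4pt] 1+\dfrac{(m-1)^2\delta}{4m-(m+1)^2\delta}, & (m+1)\delta<2,\end{cases}
$$

$$
V(N,\delta)=1+\max_{1\le m\le N}\Big(1-\frac mN\Big)\big(\rho_m(\delta)-1\big).
$$

We call a scheme *admissible* if it depends only on the set of individually rational gains, is invariant to rescaling each user's cost, and is continuous (Definition 2.1). For parallel links with convex latencies common to all users, we prove the following.

- **Optimality.** The NBS is optimal on every network if and only if at most one user has more than the minimum demand. This contains both positive results of [1]. For any other demands, no symmetric admissible scheme is always optimal (Theorem 4.2).
- **Robustness.** With $N$ users and spread at most $\delta$, the supremum of the PoS of the NBS is exactly $V(N,\delta)$ (Theorems 3.1 and 4.1). Near-optimality is therefore guaranteed only when $\delta$ is small compared with $1/N$.
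- **Other schemes.** Every admissible scheme has a worst case of at least $V(N,\delta)$ (Theorem 4.1). For example, under any such scheme, 1000 users whose demands are within 10% of the largest may pay more than 25 times the optimum.

The lower bounds satisfy all the assumptions of [1], including the assumption that latency is a common function of residual capacity. The upper bound does not need that assumption.

Section II sets up the model, Section III proves the upper bound, and Section IV proves the lower bounds. Section V concludes.

## II. Model and Game Theoretic Formulations

### A. Model

User $i\in\{1,\dots,N\}$ splits a demand $r^i>0$ over finitely many parallel links, sending $f_l^i\ge0$ on link $l$. With $f_l=\sum_i f_l^i$, its cost is $J^i=\sum_l f_l^iT_l(f_l)$.

A network is *regular* if each latency $T_l$ is nonnegative, strictly increasing, convex and continuously differentiable on $[0,c_l)$. Here $c_l\le\infty$, $\sum_lc_l>\sum_ir^i$, and $T_l$ tends to infinity at $c_l$. A regular network is *homogeneous* if, in addition, $T_l(f)=T(c_l-f)$ for a single function $T$. These conditions correspond to Assumptions H1–H4 and H1–H5 of [1], respectively.

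We write $\mathcal M(\mathbf r)$ for the set of sizes of the nonempty sets $\{i:r^i>t\}$, $t\ge0$. We also write $z^+=\max\{z,0\}$.

### B. Game Theoretic Formulation

*1) Noncooperative game.* There is a unique Nash equilibrium point (NEP) $\hat{\mathbf f}$ [2], and we denote its cost vector by $\hat{\mathbf J}$. It is characterized by the existence of multipliers $\lambda^i$ such that

$$
T_l(\hat f_l)+\hat f_l^iT_l'(\hat f_l)\ge\lambda^i,\quad\text{with equality if }\hat f_l^i>0. \tag{1}
$$

*2) Cooperative game.* As in [1], the users may agree on a lottery over routing profiles. Let $\mathcal G$ be the closed convex hull of the finite feasible cost vectors. The *gain set* is

$$
U=\{\mathbf u\ge0:\hat{\mathbf J}-\mathbf u\in\mathcal G\}.
$$

If the NEP is optimal, then $U=\{0\}$ and there is nothing to bargain over. Otherwise $U$ contains a strictly positive vector (see the proof of Lemma 3.2).

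A *scheme* $\Phi$ selects a point $\Phi(U)\in U$ from every compact convex $U\subset\mathbb R_+^N$ that contains $0$ and a strictly positive vector. The NBS [10] selects the maximizer of $\prod_iu^i$.

For $\mathbf a>0$ and $\Delta>0$, define the *truncated box*

$$
P(\mathbf a,\Delta)=\Big\{\mathbf v:0\le v^i\le a^i\ \ \forall i,\ \ \sum_iv^i\le\Delta\Big\}.
$$

**Definition 2.1.** A scheme $\Phi$ is *admissible* if it has two properties.

- *Invariance:* $\Phi(AU)=A\Phi(U)$ for every diagonal matrix $A$ with positive diagonal.
- *Continuity:* $\Phi(U_K)\to\Phi(P)$ whenever $U_K$ converges in the Hausdorff metric to a truncated box $P$.

A scheme is *symmetric* if it gives all users equal gains whenever $U$ is invariant under all permutations of the users.

Invariance is Axiom N4 of [1]. We do not require Pareto optimality or independence of irrelevant alternatives.

The NBS is admissible, and so is the asymmetric Nash scheme [11] for any fixed positive weights. Each is invariant, and each maximizes a continuous function that has a unique maximizer on $P$. The Kalai–Smorodinsky scheme [12] is also admissible. It selects the last point of $U$ on the segment from $0$ to the vector of maximal gains.

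### C. System Optimization

The social cost is $J_{sys}=\sum_lf_lT_l(f_l)$. Let $\hat J_{sys}$ be its value at the NEP, and let $J^*_{sys}$ be its minimum, attained at link flows $f_l^*$. Write

$$
p_l=T_l(\hat f_l),\qquad \sigma_l=T_l'(\hat f_l),\qquad q_l=T_l(f_l^*).
$$

In this subsection and in Section III, we scale the latencies so that $\max_i\lambda^i=1$.

**Lemma 2.1.** *A link used at the NEP has $p_l<1$ and $\hat f_l^i=(\lambda^i-p_l)^+/\sigma_l$. An unused link has $p_l\ge1$. Moreover, $\lambda^i>\lambda^j$ if and only if $r^i>r^j$, and $\lambda^i\ge r^i/\max_jr^j$.*

*Proof.* A used link has $\sigma_l>0$, so the first two claims follow from (1). Hence $r^i=Q(\lambda^i)$, where $Q(\lambda)=\sum_{l\text{ used}}(\lambda-p_l)^+/\sigma_l$. This function is convex, vanishes at $0$, and is strictly increasing where it is positive. Thus $Q(1)=\max_jr^j$ and $Q(\lambda^i)\le\lambda^iQ(1)$. ∎

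Suppose that the NEP is not optimal, and set

$$
\mathcal L^-=\{l:f_l^*<\hat f_l\},\qquad \mathcal L^+=\{l:f_l^*>\hat f_l\}.
$$

For $l\in\mathcal L^-$, let $e_l=\hat f_l-f_l^*$. The total displaced flow is $E=\sum_{l\in\mathcal L^-}e_l$. The average cost of absorbing it is

$$
\nu=\frac1E\sum_{n\in\mathcal L^+}\big(f_n^*q_n-\hat f_np_n\big).
$$

To each $l\in\mathcal L^-$ we attribute a cost and a surplus:

$$
C_l=f_l^*q_l+\nu e_l,\qquad \Delta_l=\hat f_lp_l-C_l.
$$

By these definitions,

$$
\sum_{l\in\mathcal L^-}\Delta_l=\hat J_{sys}-J^*_{sys},\qquad \sum_{l\in\mathcal L^-}C_l\le J^*_{sys}. \tag{2}
$$

**Lemma 2.2.** *(i) There is $\pi<1$ such that $p_l\le\pi\le p_n$ for all $l\in\mathcal L^-$ and $n\in\mathcal L^+$. A link with the smallest $p_l$ belongs to $\mathcal L^-$, and every user uses it at the NEP.*

*(ii) We have $\nu\ge1$, and $\Delta_l>0$ for all $l\in\mathcal L^-$.*

*Proof.* The marginal cost $M_l(f)=T_l(f)+fT_l'(f)$ is strictly increasing. By optimality, there is $\mu$ such that $M_l(f_l^*)\ge\mu$, with equality if $f_l^*>0$. By Lemma 2.1, $M_l(\hat f_l)=\psi(p_l)$, where

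$$
\psi(p)=p+\sum_i(\lambda^i-p)^+.
$$

Since some $\lambda^i$ equals $1$, the function $\psi$ is at least $1$ everywhere and is nonincreasing on $[0,1]$.

A used link belongs to $\mathcal L^-$ exactly when $\psi(p_l)>\mu$, whereas $\psi(p_n)<\mu$ for $n\in\mathcal L^+$. Together with Lemma 2.1, this gives (i), with $\pi=\max_{l\in\mathcal L^-}p_l$.

Between $\hat f_n$ and $f_n^*$, the marginal cost of a link $n\in\mathcal L^+$ lies in $[1,\mu]$. Hence $1\le\nu\le\mu$. For $l\in\mathcal L^-$, we have $\hat f_lp_l-f_l^*q_l>\mu e_l\ge\nu e_l$, so $\Delta_l>0$. ∎

### D. Price of Selfishness

The Price of Selfishness of a scheme $\Phi$ on a given instance is

$$
PoS_\Phi=\frac{\hat J_{sys}-\sum_i\Phi^i(U)}{J^*_{sys}}.
$$

We omit the subscript for the NBS. The next lemma collects the properties of $\rho_m$ and $V$ that we need.

**Lemma 2.3.** *For $0<\gamma<1$, let $\Gamma=\max_{0\le w\le1-\gamma}w\big((m-1)\gamma-w\big)$. Then*

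$$
\rho_m(\gamma)-1=\frac{\Gamma}{m\gamma(1-\gamma)-\Gamma}. \tag{3}
$$

*The function $\rho_m$ is continuous and nondecreasing, and $\rho_1\equiv1$. For $N\ge3$,*

$$
\max\Big\{1+\frac{N\delta}{96},\ \frac{\lfloor N^2/4\rfloor}{N}\,\delta\Big\}\le V(N,\delta)\le1+\frac{N\delta}4 .
$$

*Proof.* The maximum is attained at $w=\min\{(m-1)\gamma/2,\,1-\gamma\}$, and substitution gives (3). Both branches of $\rho_m$ are nondecreasing, and they agree at $\gamma=2/(m+1)$.

Taking $w=1-\gamma$ shows that $\rho_m(\gamma)\ge m\gamma$. Each branch also satisfies

$$
\frac{(m-1)^2\gamma}{4m}\le\rho_m(\gamma)-1\le(m-1)\gamma .
$$

The right inequality gives the upper bound on $V$. The left inequality with $m=\lceil N/2\rceil$ gives the first lower bound. The inequality $\rho_m(\delta)\ge m\delta$ with the same $m$ gives the second. ∎

## III. An Upper Bound for Nash Bargaining

We first show that the surplus of each link can be divided among its users independently of the other links. This reduces the bound to a problem on a single link. Until Theorem 3.1, we assume that the network is regular and that its NEP is not optimal.

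### A. Dividing the Surplus

A *division* for $l\in\mathcal L^-$ is a vector $\mathbf d_l$ such that

$$
0\le d_l^i\le\hat f_l^i(p_l-q_l),\qquad \sum_id_l^i=\Delta_l.
$$

We use the finite form of Strassen's theorem on the convex order [13]. Let $r^i>0$ and $f_l\ge0$ satisfy $\sum_ir^i=\sum_lf_l$, and let $\sum_ig^i=\sum_lf_lq_l$. Suppose that

$$
\sum_i(g^i-\theta r^i)^+\le\sum_lf_l(q_l-\theta)^+\quad\text{for all real }\theta. \tag{4}
$$

Then there are $f_l^i\ge0$ with $\sum_lf_l^i=r^i$, $\sum_if_l^i=f_l$ and $\sum_lf_l^iq_l=g^i$.

**Lemma 3.1.** *For any divisions $\mathbf d_l$, the vector $\mathbf g=\hat{\mathbf J}-\sum_{l\in\mathcal L^-}\mathbf d_l$ is the cost vector of a system-optimal profile.*

*Proof.* By (2), it suffices to verify (4) with $f_l=f_l^*$. Put $\mathbf d_l=0$ for $l\notin\mathcal L^-$, and define

$$
Z_l(\theta)=\sum_i\big(\hat f_l^i(p_l-\theta)-d_l^i\big)^+.
$$

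The left side of (4) is at most $\sum_lZ_l(\theta)$.

*Case 1: $\theta\ge\pi$.* For $l\in\mathcal L^-$ we have $Z_l(\theta)=0$. Every other link has $f_l^*\ge\hat f_l$ and $q_l\ge p_l$, so $Z_l(\theta)\le f_l^*(q_l-\theta)^+$.

*Case 2: $\theta<\pi$.* A link with $f_l^*=\hat f_l$ has $Z_l(\theta)=f_l^*(q_l-\theta)^+$. By Lemma 2.2(i) and the definition of $\nu$,

$$
\sum_{n\in\mathcal L^+}Z_n(\theta)=\sum_{n\in\mathcal L^+}f_n^*(q_n-\theta)^+-(\nu-\theta)E.
$$

It is therefore enough to show that, for $l\in\mathcal L^-$,

$$
Z_l(\theta)\le f_l^*(q_l-\theta)^++(\nu-\theta)e_l. \tag{5}
$$

If $\theta\le q_l$, every expression in parentheses in $Z_l$ is nonnegative, and (5) holds with equality. On $[q_l,\nu]$, the right side of (5) is linear and $Z_l$ is convex. They agree at $q_l$, and both vanish at $\nu$, because $\nu>p_l$. Since $\theta<\pi<\nu$, this proves (5). ∎

### B. The Loss at the NBS

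For $\mathbf d\ge0$, define

$$
W(\mathbf d)=\sum_id^i-\frac1N\Big(\sum_i\sqrt{d^i}\Big)^2 .
$$

This function is nonnegative and positively homogeneous. It is also subadditive, since the triangle inequality in the plane gives

$$
\Big(\sum_i\sqrt{d^i+h^i}\Big)^2\ge\Big(\sum_i\sqrt{d^i}\Big)^2+\Big(\sum_i\sqrt{h^i}\Big)^2 .
$$

For the indicator vector of a set $B$ of $m$ users, $W(\mathbf 1_B)=m(1-m/N)$.

**Lemma 3.2.** *For any divisions $\mathbf d_l$, we have $(PoS-1)J^*_{sys}\le\sum_{l\in\mathcal L^-}W(\mathbf d_l)$.*

*Proof.* We have $0<\Delta_l\le\hat f_l(p_l-q_l)$, so the proportional shares $\Delta_l\hat f_l^i/\hat f_l$ form a division. By Lemmas 2.2 and 3.1, these shares yield a strictly positive vector in $U$. Hence the NBS $\mathbf u$ is strictly positive.

Let $\mathbf d=\sum_l\mathbf d_l$, which lies in $U$ by Lemma 3.1. Since $\mathbf u$ maximizes $\sum_i\log u^i$ over the convex set $U$, we have $\sum_id^i/u^i\le N$. The Cauchy–Schwarz inequality then gives $\big(\sum_i\sqrt{d^i}\big)^2\le N\sum_iu^i$. By (2),

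$$
(PoS-1)J^*_{sys}=\sum_id^i-\sum_iu^i\le W(\mathbf d)\le\sum_lW(\mathbf d_l). \qquad ∎
$$

**Lemma 3.3.** *Let the spread be at most $\delta\in(0,1)$, and put*

$$
G=\max_{m\in\mathcal M(\mathbf r)}\Big(1-\frac mN\Big)\big(\rho_m(\delta)-1\big).
$$

*Then every $l\in\mathcal L^-$ has a division with $W(\mathbf d_l)\le G\,C_l$.*

*Proof.* We drop the index $l$. Put $x^i=\sigma\hat f^i=(\lambda^i-p)^+$, $X=\sum_ix^i$ and $y=p-q>0$. Convexity of the latency gives $\sigma e\ge y$. Since $C=\hat fq+e(\nu-q)$ and $\nu\ge1$,

$$
\sigma C\ge Xq+y(1-q),\qquad \sigma\Delta\le y(X-1+q). \tag{6}
$$

Define

$$
t=\max\{p,1-\delta\},\qquad \gamma=1-t,\qquad b=t-p,\qquad w=t-q.
$$

Then $0<\gamma\le\delta$, $\;y\le w\le1-\gamma$ and $1-q=\gamma+w$.

By Lemma 2.1, all $\lambda^i$ lie in $[1-\delta,1]$, so $x^i=b+(\lambda^i-t)^+$. Decomposing the second term into its level sets gives

$$
\mathbf x=b\mathbf 1+\gamma\sum_j\omega_j\mathbf 1_{B_j},\qquad \omega_j\ge0,\quad \sum_j\omega_j=1 .
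$$

The sets $B_j$ are nonempty because some $\lambda^i$ equals $1$. Their sizes $m_j$ lie in $\mathcal M(\mathbf r)$ by Lemma 2.1.

Let $h_j=\big((m_j-1)\gamma-w\big)^+$, and define

$$
\bar{\mathbf d}=yb\,\mathbf 1+y\sum_j\omega_j\frac{h_j}{m_j}\mathbf 1_{B_j}.
$$

Then $0\le\bar d^i\le yx^i$. By (6),

$$
\sum_i\bar d^i\ge y\Big(Nb+\sum_j\omega_j\big((m_j-1)\gamma-w\big)\Big)=y(X-1+q)\ge\sigma\Delta .
$$

Scaling $\bar{\mathbf d}/\sigma$ down until its sum is $\Delta$ therefore gives a division $\mathbf d$. Since $W(\mathbf 1)=0$,

$$
\sigma W(\mathbf d)\le y\sum_j\omega_jh_j\Big(1-\frac{m_j}N\Big). \tag{7}
$$

Next, put

$$
D_j=m_j\gamma q+w(\gamma+w)=m_j\gamma(1-\gamma)-w\big((m_j-1)\gamma-w\big).
$$

By (6) and $y\le w$,

$$
\sigma C\ge\sum_j\omega_j\big(m_j\gamma q+y(\gamma+w)\big)\ge\frac yw\sum_j\omega_jD_j. \tag{8}
$$

By (3) and the monotonicity of $\rho_m$, we have $wh_j\le(\rho_{m_j}(\delta)-1)D_j$. Substituting this in (7) and using (8) proves the lemma. ∎

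**Theorem 3.1.** *In every regular network whose demands have spread at most $\delta\in(0,1)$,*

$$
PoS\le1+\max_{m\in\mathcal M(\mathbf r)}\Big(1-\frac mN\Big)\big(\rho_m(\delta)-1\big)\le V(N,\delta).
$$

*Proof.* If the NEP is optimal, then $PoS=1$. Otherwise, combine Lemmas 3.2 and 3.3 with (2). ∎

## IV. Lower Bounds for All Admissible Schemes

### A. The Construction

In the networks below, the large users overload one link at the NEP, and they can earn a substantial surplus by relieving it. The small users avoid that link. They can still gain a tiny amount if the large users pay to relieve other links. An invariant scheme cannot detect that these gains are tiny, so it may spend much of the surplus on them.

Normalize the demands so that $\max_ir^i=1$. Fix $\beta>0$ and a number $p\in(0,1)$ different from every demand. Suppose that $B=\{i:r^i>p\}$ contains at least two users, and that $S=\{i:r^i<p\}$ is nonempty. Define

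$$
X=\sum_{i\in B}(r^i-p),\qquad \Delta_0=\max_{0\le y\le p}y(X+p-1-y),\qquad J_0=pX-\Delta_0,
$$

$$
a^i=p(r^i-p)\ \ (i\in B),\qquad a^i=\beta r^i\ \ (i\in S).
$$

The maximum is attained at $y_0=\min\{p,(X+p-1)/2\}\in(0,X)$. Hence $\Delta_0>0$ and $J_0=(X-y_0)(p-y_0)+y_0>0$. Moreover,

$$
f\,(f-X+p)^++X-f\ge J_0\quad\text{for all }f\ge0. \tag{9}
$$

Indeed, with $y=X-f$, the left side equals $pX-y(X+p-1-y)$ for $y\le p$, and it equals $y$ for $y\ge p$. It is thus smallest at $y_0$.

**Proposition 4.1.** *There is a sequence of homogeneous networks with demands $\mathbf r$ along which every admissible scheme $\Phi$ satisfies*

$$
PoS_\Phi\to1+\frac{\Delta_0-\sum_{i\in B}\alpha^i}{J_0},\qquad\text{where }\boldsymbol\alpha=\Phi\big(P(\mathbf a,\Delta_0)\big).
$$

*Proof.* The networks are indexed by a large integer $K$. All asymptotic notation refers to $K\to\infty$ and is uniform over routing profiles.

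*Step 1: The network and its NEP.* Put

$$
\varepsilon=K^{-3},\qquad \xi=K^{-6},\qquad s=K^2(1-\varepsilon)+1-p .
$$

We work with the demands $sr^i$. Replacing each $T_l(f)$ by $T_l(sf)$ at the end restores the demands $r^i$ and divides all costs by $s$.

Define $\lambda^i$ by

$$
K^2(\lambda^i-\varepsilon)+(\lambda^i-p)^+=sr^i.
$$

Then $\lambda^i\le1$ and $\lambda^i\to r^i$. Set

$$
F=K\sum_i(\lambda^i-\varepsilon),\qquad X_K=\sum_i(\lambda^i-p)^+,\qquad \zeta=\frac{\beta F}s,\qquad \eta=\varepsilon F .
$$

Thus $F=\Theta(K)$, $X_K\to X$, $\zeta=\Theta(K^{-1})$ and $\eta=\Theta(K^{-2})$.

Let $\tau$ be the function with $\tau(0)=\varepsilon$ whose derivative is

$$
\xi\ \text{ on }(-\infty,-\zeta-\xi],\qquad \varepsilon\ \text{ on }[-\zeta,-\xi],\qquad \tfrac1K\ \text{ at }0,\qquad 1\ \text{ on }[\xi,\infty),
$$

and is linear on the three remaining intervals. Then $\tau$ is strictly increasing, convex and continuously differentiable. It satisfies

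$$
\varepsilon-\tau(-z)=\varepsilon\min\{z,\zeta\}+O(K^{-5})\qquad(0\le z\le F). \tag{10}
$$

In particular, $\tau>0$ and $\tau(z)=z^++o(1)$ on $[-F,\infty)$.

The network has three kinds of links:

- $K$ *bulk* links, with latency $\tau(f-F)$;
- one *middle* link, with latency $\tau(f-X_K+\tau^{-1}(p))$;
- $K$ *spare* links, with latency $\tau(f+\tau^{-1}(1))$.

Modify $\tau$ beyond all arguments that feasible flows can reach, keeping it convex and continuously differentiable, so that it tends to infinity at a finite point. All latencies are translates of $\tau$, so the network is homogeneous.

Let user $i$ send $K(\lambda^i-\varepsilon)$ on each bulk link and $(\lambda^i-p)^+$ on the middle link. The three kinds of links then have latencies $\varepsilon$, $p$ and $1$, with slopes $1/K$, $1$ and $1$. Condition (1) holds, so this profile is the NEP. For large $K$, users in $S$ use only bulk links. Therefore

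$$
\hat J^i=\varepsilon sr^i\ \ (i\in S),\qquad \hat J^i=a^i+o(1)\ \ (i\in B),\qquad \hat J_{sys}=pX+o(1).
$$

For a gain vector $\mathbf u$, define its rescaling $\mathbf v$ by $v^i=u^i$ on $B$ and $v^i=u^i/\eta$ on $S$. Let $U_K$ be the rescaled gain set. We show that $U_K\to P:=P(\mathbf a,\Delta_0)$.

*Step 2: $U_K\subseteq(1+o(1))P$.* Take any profile, with gains $\mathbf u=\hat{\mathbf J}-\mathbf J$ of arbitrary sign.

For $i\in B$, we have $v^i\le\hat J^i=a^i+o(1)$. By (10), every latency is at least $\varepsilon-\varepsilon\zeta-O(K^{-5})$. Since $sr^i\varepsilon\zeta=\eta a^i$ for $i\in S$, we get $v^i\le a^i+o(1)$ on $S$ as well.

Let $e=\sum_{l\text{ bulk}}(F-f_l)^+$ be the total flow removed from bulk links. We bound the cost of each kind of link from below.

- A bulk link has marginal cost $\varepsilon+F/K$ at flow $F$. This tends to $\sum_ir^i>1$, so the link costs at least $(f_l-F)^+$.
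- A spare link costs at least $f_l$.
- By convexity, the middle link costs at least $f(f-X_K+p)^+$ when it carries $f$.

By flow conservation, the bounds for the bulk and spare links add up to $e+X_K-f$. Applying (9) with $X_K$ in place of $X$ yields

$$
J_{sys}\ge J_0+e-o(1). \tag{11}
$$

Users in $S$ gain only on links of latency below $\varepsilon$. Such a link is either a bulk link carrying less than $F$, or the middle link carrying less than $X_K$. By (10),

$$
\sum_{i\in S}u^i\le\varepsilon Fe+X_K\varepsilon\zeta+O(K^{-3})=\eta\,(e+o(1)).
$$

Combining this with (11), we obtain

$$
\sum_iv^i=\Big(\frac1\eta-1\Big)\sum_{i\in S}u^i+\hat J_{sys}-J_{sys}\le(1-\eta)e+\Delta_0-e+o(1)\le\Delta_0+o(1).
$$

The resulting bounds on $v^i$ and $\sum_iv^i$ are linear, so they hold on the closed convex hull. This proves the inclusion.

*Step 3: Every interior point $\mathbf v$ of $P$ is a limit of points of $U_K$.* Put

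$$
e=\Delta_0-\sum_{i\in B}v^i,\qquad \kappa^i=\frac{v^i}{a^i}\ \ (i\in S),\qquad j=\Big\lceil\frac{\sum_{i\in S}\kappa^isr^i}{F-\zeta}\Big\rceil .
$$

Then $j\zeta=\sum_{i\in S}v^i+o(1)$, which is less than $e$ for large $K$. Choose the total link flows as follows.

- Each of $j$ bulk links carries $F-\zeta$.
- One more bulk link carries $F-(e-j\zeta)$.
- Each remaining bulk link carries $F$.
- The middle link carries $X_K-y_0$.
- Each spare link carries $(e+y_0)/K$.

A user $i\in S$ sends the fraction $\kappa^i$ of its demand on the first $j$ links, and the rest on bulk links that carry $F$. There is enough room, because

$$
(K-j-1)F=\sum_{i\in S}(1-\kappa^i)sr^i+s\sum_{i\in B}r^i-O(K).
$$

By (10), this user gains $\kappa^isr^i\big(\varepsilon\zeta+O(K^{-5})\big)=\eta(v^i+o(1))$.

The middle and spare links carry $O(1)$ flow in total, at a cost of

$$
(X-y_0)(p-y_0)+y_0+e+o(1)=\sum_{i\in B}(a^i-v^i)+o(1).
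$$

Split the flow of each of these links among the users in $B$, in proportion to $a^i-v^i$. Their remaining demand fills the bulk links, at a cost of at most $\varepsilon s\sum_ir^i=o(1)$. User $i\in B$ thus gains $v^i+o(1)$.

All gains are positive for large $K$, so the rescaled gain vector lies in $U_K$ and tends to $\mathbf v$.

*Step 4: Conclusion.* Steps 2 and 3, together with the compactness of $P$, give $U_K\to P$.

Since $\sum_{i\in B}a^i=pX>\Delta_0$, Step 3 applies to points with $\sum_{i\in B}v^i$ arbitrarily close to $\Delta_0$. Together with (11), this shows that $J^*_{sys}\to J_0$.

By invariance and continuity, the rescaled gains selected by $\Phi$ tend to $\boldsymbol\alpha$. As $\eta\to0$, the social cost of the agreement tends to

$$
pX-\sum_{i\in B}\alpha^i=J_0+\Delta_0-\sum_{i\in B}\alpha^i. \qquad ∎
$$

### B. Nearly Identical Users

We now choose $\beta$ so that the limiting gain set carries no information about which users are large.

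**Theorem 4.1.** *Let $N\ge2$ and $0<\delta<1$.*

1. *For every admissible $\Phi$ and every $1\le m<N$, there is a set $B$ of $m$ users with the following property. If $r^i=1$ on $B$ and $r^i=1-\delta$ elsewhere, then the supremum of $PoS_\Phi$ over homogeneous networks is at least*
$$
1+\Big(1-\frac mN\Big)\big(\rho_m(\delta)-1\big).
$$
*If $\Phi$ is symmetric, every such set $B$ has this property. For the NBS, the supremum equals this value.*

2. *Over homogeneous networks with $N$ users and spread at most $\delta$,*
$$
\min_{\Phi\text{ admissible}}\ \sup\ PoS_\Phi=V(N,\delta),
$$
*and the NBS attains the minimum. The same holds over regular networks.*

*Proof.* The lower bound is trivial for $m=1$, so let $m\ge2$. Fix $\gamma\in(0,\delta)$, and put $p=1-\gamma$ and $\beta=p\gamma/(1-\delta)$.

For any set $B$ of $m$ large users, we then have $X=m\gamma$ and $a^i=p\gamma$ for all $i$. Also $\Delta_0/J_0=\rho_m(\gamma)-1$, by (3). Hence the truncated box $P$ is invariant under permutations, and neither $P$ nor $\boldsymbol\alpha=\Phi(P)$ depends on $B$.

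Choose $B$ to consist of $m$ users with the smallest $\alpha^i$. If $\Phi$ is symmetric, any $B$ qualifies. Then $\sum_{i\in B}\alpha^i\le(m/N)\Delta_0$. By Proposition 4.1, the supremum of $PoS_\Phi$ is at least $1+(1-m/N)(\rho_m(\gamma)-1)$.

Now let $\gamma$ increase to $\delta$ along a sequence. Some set $B$ is chosen infinitely often, and the lower bound holds for that set.

For these demands $\mathcal M(\mathbf r)=\{m,N\}$, so Theorem 3.1 gives equality for the NBS. The second claim follows by maximizing over $m$ and applying Theorem 3.1 again. ∎

Other natural schemes can be considerably worse than the NBS.

**Corollary 4.1.** *Fix $\delta\in(0,1)$ and let $N\to\infty$. Over homogeneous networks with spread at most $\delta$, the worst-case PoS is $(1+o(1))N\delta/4$ for the NBS, and at least $(1-o(1))N\delta$ for the Kalai–Smorodinsky scheme.*

*Proof.* The first claim follows from Theorem 4.1 and Lemma 2.3.

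For the second, use the demands of Theorem 4.1 with $k=\lceil\sqrt N\,\rceil$ small users and $m=N-k$ large users. Fix $\gamma\in(0,\delta)$ and put $p=1-\gamma$. For large $N$, we have $J_0=p$ and $\Delta_0=p(m\gamma-1)$.

Choose $\beta$ so large that $a^i\ge\Delta_0$ on $S$. The maximal gains in $P$ are then $p\gamma$ on $B$ and $\Delta_0$ on $S$. The scheme gives $B$ the fraction

$$
\frac{mp\gamma}{mp\gamma+k\Delta_0}=o(1)
$$

of $\Delta_0$. By Proposition 4.1, its worst case is at least $(1-o(1))N\gamma$. This holds for every $\gamma<\delta$. ∎

### C. Demands That Guarantee Optimality

**Theorem 4.2.** *For $N\ge2$ and any demand vector $\mathbf r$, the following are equivalent.*

1. *At most one user has a demand larger than $\min_ir^i$.*
2. *The NBS is socially optimal on every regular network.*
3. *Some symmetric admissible scheme is socially optimal on every homogeneous network.*

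*Proof.* If the first statement holds, then $\mathcal M(\mathbf r)\subseteq\{1,N\}$. The terms for $m=1$ and $m=N$ in Theorem 3.1 both vanish, so the second statement holds. The second implies the third, because the NBS is symmetric and admissible.

Suppose that the first statement fails. Normalize so that $\max_ir^i=1$, and let $t$ be the second largest demand, counted with multiplicity. Then $t>\min_ir^i$.

Take $p$ slightly below $t$, so that $B=\{i:r^i\ge t\}$. The size $m$ of this set satisfies $2\le m<N$, and $X+p-1=(m-1)(t-p)$. For $p$ close enough to $t$,

$$
\Delta_0=\frac{(m-1)^2(t-p)^2}{4}\le p(t-p)\le a^i\qquad(i\in B).
$$

Choose $\beta$ so that $a^i\ge\Delta_0$ on $S$ too. Then $P$ is the simplex $\{\mathbf v\ge0:\sum_iv^i\le\Delta_0\}$, on which a symmetric scheme gives each user at most $\Delta_0/N$.

By Proposition 4.1, $PoS_\Phi$ tends to a limit of at least $1+(1-m/N)\Delta_0/J_0>1$. Hence the third statement fails. ∎

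## V. Conclusion

The two optimality results of Blocq and Orda are instances of one condition: at most one user exceeds the minimum demand. When that condition fails, no symmetric admissible scheme is always optimal. With three or more users, the worst-case relative loss grows in proportion to the number of users times the spread of their demands, and no admissible scheme has a smaller worst case than the NBS.

Two design guidelines follow. If users are grouped so that each group bargains over its own links, then keeping $N\delta\le4\epsilon$ in a group guarantees $PoS\le1+\epsilon$ in that group. An arbitrator who wants a guarantee better than $V(N,\delta)$ must give up invariance or continuity, or use information beyond the gain set. For instance, maximizing the sum of the gains is always optimal by Lemma 3.1, but it is not invariant.

Our lower bounds use continuity, and we do not know whether invariance alone suffices. They also use many links and a latency function built for the instance. The exact worst case remains open for a fixed latency function such as the M/M/1 delay, and for a general prescribed demand vector with three or more distinct values.
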